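# Space-efficient scheduling of stochastically generated tasks without knowing the probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** One processor executes tasks of $n$ types. Each task randomly creates at most two new tasks, and the computation ends with probability 1. We ask how much memory a scheduler saves by knowing the probabilities. Suppose that some online scheduler, designed for the given system, stores fewer than $K$ tasks with probability $q$. We prove that each of the following then holds with probability at least $q$. Longest-queue-first, which never consults the probabilities, stores $O(n^3K)$ tasks. A fixed scheduler that does not even see the types stores fewer than $(2(n+1)K)^n$ tasks. The optimal offline scheduler stores at most $n\lceil\log_2((n+1)K)\rceil$ tasks. The exponent $n$ in the second bound and the leading factor $n$ in the third are optimal. For subcritical systems, not knowing the probabilities costs in the worst case exactly a factor $n$ in the decay rate of the overflow probability. As a corollary, for quadratic systems in $n$ variables with nonnegative coefficients and a positive finite least fixed point, $O(n\log(nh))$ Newton steps dominate $h\ge2$ steps of fixed-point iteration, whatever the coefficients.

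## 1 Introduction

We consider a processor that works through a pool of tasks, where running a task may add new tasks at random. Brázdil, Esparza, Kiefer and Luttenberger [3] describe such computations by rules like
$$X\xrightarrow{0.999}XY\qquad X\xrightarrow{0.001}\emptyset\qquad Y\xrightarrow{0.0001}YX\qquad Y\xrightarrow{0.9999}\emptyset .$$
The pool starts with one task, and a scheduler $\sigma$ decides which task runs next. The *completion space* $S^\sigma$ is the largest size that the pool attains. In the example, started from $X$, a scheduler that prefers $Y$-tasks rarely stores more than a few tasks. One that prefers $X$-tasks stores about a thousand. If the probabilities of the two types are exchanged, the right preference is reversed.

The premise of [3] is that the probabilities are available, for instance from sampling. Earlier work on space-efficient scheduling assumes no knowledge of the program. We determine what this knowledge is worth. The tail bounds of [3] do not answer the question, because they are expressed through quantities that depend on the probabilities, and their upper and lower bounds can be far apart.

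As in [3], there is one processor, a task has at most two children, and the computation ends with probability 1. Let $n$ be the number of types, and let $\sigma$ be any online scheduler, possibly tailored to the system and to a memory size $K$. We show that each scheduler below stays within the stated space with probability at least $\Pr[S^\sigma<K]$.

| Scheduler | Information used | Space |
|---|---|---|
| optimal offline | the whole future | $n\lceil\log_2((n+1)K)\rceil$ |
| longest-queue-first | the types in the pool | $\frac12n(n+1)(n+2)K$ |
| balanced | who created whom | $(2(n+1)K)^n$ |

These statements hold for every $K$, for critical as well as subcritical systems. They lose nothing in probability and contain no constant that depends on the rules. All three follow from one comparison principle (Section 3).

The first row (Section 4) says that no online scheduler avoids an exponential gap to the offline optimum. The offline distribution is given by Newton's method [3], so we also obtain a result on equation solving: for a fixed number of variables, Newton's method is exponentially faster than fixed-point iteration, uniformly in the coefficients.

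The other two rows (Section 5) show that the valuable information is the type of a task. Without the probabilities, the required space remains linear in $K$. Without the types, it becomes the $n$-th power of $K$, and we prove that this exponent cannot be lowered. For subcritical systems we also study the exponential decay rate of $\Pr[S^\sigma\ge k]$. Longest-queue-first always achieves a $1/n$ fraction of the best rate, and no scheduler chosen independently of the probabilities guarantees more.

*Related work.* Schedulers without knowledge of the program are studied, on multiprocessors, in [2, 8]. From [3] we take the model, the link with Newton's method, and the use of exponential martingales. That paper separates online from offline scheduling asymptotically for each fixed system.

The offline space of a tree is its Horton–Strahler number. On uniform binary trees this number is distributed like the logarithm of the height of a Dyck path [6, 9], and bijective proofs appear in [1, 7]. Our balanced scheduler is a scheduling form of this classical correspondence. Its analysis follows the same doubling recursion as the refined Horton–Strahler number of [1]. What we add is the comparison with informed schedulers when there are several types.

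Serving long queues first is a familiar policy, studied for stability [11] and for overflow exponents in wireless models [13]. For Newton's method it is known that $k$ steps dominate $k$ steps of fixed-point iteration [4, 5]. The bounds of [4, 12] on the number of steps depend on the coefficients, and [10] bounds how many derivation trees of each monomial are captured. We know of no earlier coefficient-free exponential comparison of the two iterations.

*Structure of the paper.* Section 2 fixes notation, and Section 3 presents the comparison principle. Section 4 treats offline schedulers and Section 5 online schedulers. Section 6 derives bounds on expectations, and Section 7 concludes. The main text sketches the longer proofs, and the appendix gives them in full.

## 2 Preliminaries

Let $\Gamma$ be a set of $n\ge 1$ types. For $z\in\mathbb N^\Gamma$ and $y\in\mathbb R^\Gamma$, put $|z|=\sum_Xz_X$ and $y^z=\prod_Xy_X^{z_X}$. In such expressions, a type or a word over $\Gamma$ stands for its vector of letter counts. Vectors are compared componentwise, and $\log$ has base 2.

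**Definition 2.1.** A *task system* consists of $\Gamma$, an initial type $X_0$, and for each $X\in\Gamma$ a probability distribution $p(X\to\alpha)$ on the words $\alpha$ of length at most 2.

A *family tree* is a finite ordered tree whose nodes carry types and have at most two children. We write $L(v)$ for the type of a node $v$, and $t_v$ for the subtree of $t$ at $v$. The probability of a tree is the product of the probabilities of the rules used at its nodes. We write $\Pr_X$ and $\mathbb E_X$ for trees with root type $X$, and omit the subscript $X_0$. The model of [3] is the case in which siblings always appear in a fixed order of their types. We allow both orders, so that the position of a task need not reveal its type.

*Assumptions.* For each $X$, the trees with root type $X$ have total probability 1. Every type occurs with positive probability in the tree of $X_0$.

*Generating functions.* Let $f_X(y)=\sum_\alpha p(X\to\alpha)y^\alpha$ and $M=f'(\mathbf 1)$. Then
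$$f(\mathbf 1+u)=\mathbf 1+Mu+Q(u),\qquad Q_X(u)=\sum_{Y,Z}p(X\to YZ)\,u_Yu_Z. \tag{1}$$
The system is *subcritical* if the expected tree size is finite for every root type. Equivalently, $M$ has spectral radius less than 1. Otherwise the system is *critical*.

*Schedulers.* The pool initially contains the root. A step replaces one task of the pool by its children. Let $z_j$ be the vector of type counts after $j$ steps, so that $S^\sigma=\max_j|z_j|$. An *online* scheduler bases its choice on the positions and types of the nodes seen so far, and possibly on an independent random seed. It is *blind* if it ignores the types. Schedulers are defined on all family trees over $\Gamma$, so one scheduler can be run on many systems. If an online scheduler picks type $X$ at time $j$, then for every positive vector $w$,
$$\mathbb E[w^{z_{j+1}}\mid\text{past}]=w^{z_j}f_X(w)/w_X. \tag{2}$$

Let $S^{op}(t)$ be the least completion space over all orders of executing $t$. The Newton approximants are
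$$\nu^{(0)}=0,\qquad \nu^{(k+1)}=\nu^{(k)}+(I-f'(\nu^{(k)}))^{-1}(f(\nu^{(k)})-\nu^{(k)}).$$
They are well defined and nondecreasing whenever $f$ has nonnegative coefficients and a positive finite least fixed point [4].

**Proposition 2.2 ([3]).**

(a) A single node has $S^{op}=1$. A tree with one child has the value of that child. If the two children have values $a$ and $b$, the tree has value $\max(a,b)$ when $a\ne b$, and $a+1$ when $a=b$.

(b) $\Pr_X[S^{op}\le k]=\nu^{(k)}_X$ for all $X$ and all $k\ge0$.

## 3 A Comparison Principle

We need a way to show that a set of trees is at least as likely as the success of any online scheduler. Our criterion involves only subcritical systems, although its conclusion covers all systems.

Let $U\subseteq\Gamma$. A *$U$-root* is a node with type in $U$ whose parent, if it has one, has type outside $U$. Its *$U$-component* is the tree of all nodes reached from it along downward paths with types in $U$.

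**Definition 3.1.** A *ladder* of a subcritical system consists of an enumeration $Y_1,\dots,Y_n$ of $\Gamma$ and vectors $d^1,\dots,d^n\in\mathbb R^\Gamma$ with the following properties, where $U_i=\{Y_1,\dots,Y_i\}$.

- The vector $d^i$ is positive on $U_i$, is zero elsewhere, and attains its maximum at $Y_i$.
- $f_X(\mathbf 1+d^i)=1+d^i_X$ for all $X\in U_i$.

We put $\theta_i=1+d^i_{Y_i}$ and $D_i=\mathbb E\sum_v d^i_{L(v)}$, where $v$ ranges over the $U_i$-roots.

By (2), $(\mathbf 1+d^i)^{z_j}$ is a martingale while a $U_i$-component is executed online. It controls the number of $Y_i$-tasks, whichever online scheduler is used.

**Theorem 3.2.** Fix $\Gamma$, $X_0$, an integer $K\ge2$ and a set $\mathcal A$ of family trees. Suppose that
$$\Pr[t\notin\mathcal A]\le5^{-n}\sum_{i=1}^n\frac{D_i}{\theta_i^K-1} \tag{3}$$
holds for every subcritical task system and each of its ladders with $\theta_1^K,\dots,\theta_n^K\ge5$. Then $\Pr[S^\sigma<K]\le\Pr[\mathcal A]$ for every task system and every online scheduler $\sigma$.

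*Proof sketch.* Let $x_X$ be the best probability with which an online scheduler completes an $X$-task in space less than $K$. Reweighting the rules by $x$ gives a subcritical system. The likelihood ratio between the two systems is bounded below by marking nodes at random and counting a factor 2 for each mark. It then suffices to show that leaving $\mathcal A$ is at most half as likely as seeing a mark.

The optimality equations for $x$ yield a ladder in which each fraction in (3) is at most the expected number of marks. A convexity argument shows that this expectation is at most $2^{n+1}-2$ times the probability of seeing a mark. ∎

## 4 Offline Schedulers

**Theorem 4.1.** For every task system with $n$ types, every online scheduler $\sigma$ and every integer $K\ge1$,
$$\Pr[S^\sigma<K]\le\Pr\big[S^{op}\le n\lceil\log((n+1)K)\rceil\big].$$

The proof uses an online scheduler that turns large offline space into a large pool. For $A\subseteq\Gamma$, the *$A$-skeleton* of $t$ consists of the nodes with type in $A$ and their ancestors. Let $s_A(t)$ be the value of $S^{op}$ on this skeleton, or 0 if the skeleton is empty.

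The scheduler $\beta_A$ works as follows. If the pool contains a task with type outside $A$, it runs the leftmost such task. All other times are *rest moments*. At a rest moment it walks down from the root until it meets a task of the pool, and runs that task. The walk always enters the child whose subtree holds the smaller nonzero number of pool tasks, with ties going left.

**Lemma 4.2.** If $s_A(t)>k$, then at some rest moment of $\beta_A$ on $t$ the pool has at least $2^k$ tasks.

*Proof sketch of Theorem 4.1.* Fix a ladder. If $S^{op}(t)>nk$, then for some $i$ some $U_i$-component has $s_{\{Y_i\}}>k$. By Lemma 4.2, an online scheduler accumulates $2^k$ tasks of type $Y_i$ in that component. When $2^k\ge(n+1)K$, the martingales of the ladder make this unlikely enough for (3). ∎

Applying the theorem to a depth-first scheduler gives a statement in which schedulers no longer appear.

**Corollary 4.3.** Let $f$ be a vector of $n$ polynomials in $n$ variables, of degree at most 2 and with nonnegative coefficients. Assume that its least nonnegative fixed point exists and is positive. Then for all $h\ge1$,
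$$f^h(0)\le\nu^{(k)}\qquad\text{for }k=n\lceil\log((n+1)(h+1))\rceil .$$

## 5 Online Schedulers

### 5.1 Tail Bounds for Blind Schedulers

The *balanced scheduler* is $\beta=\beta_\Gamma$. It is blind, and its definition does not involve the system.

**Theorem 5.1.** Every tree satisfies $S^{op}(t)=1+\lfloor\log S^\beta(t)\rfloor$. Hence $\Pr[S^\beta<2^k]=\nu^{(k)}_{X_0}$ in every task system. Moreover, for every online scheduler $\sigma$ and every integer $K\ge1$,
$$\Pr[S^\sigma<K]\le\Pr\big[S^\beta<(2(n+1)K)^n\big].$$

*Proof sketch.* Under $\beta$, a subtree reaches $2^k\ge2$ tasks exactly when one child reaches $2^k$ or two children reach $2^{k-1}$. This is the recursion of Proposition 2.2(a). The rest follows from Proposition 2.2(b) and Theorem 4.1. ∎

Thus the Newton approximants bound the optimal *online* scheduler from both sides:
$$\nu_{X_0}^{(\lfloor\log K\rfloor)}\ \le\ \sup_{\sigma\text{ online}}\Pr[S^\sigma<K]\ \le\ \nu_{X_0}^{(n\lceil\log((n+1)K)\rceil)} .$$

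The exponent $n$ cannot be lowered, even by a blind scheduler that is designed for the system.

**Theorem 5.2.** Fix $n\ge2$. For every sufficiently large integer $N$ there are a task system with $n$ types, an online scheduler $\sigma$ and a number $K=O(N\log N)$ such that every blind scheduler $\sigma'$ satisfies
$$\Pr[S^{\sigma'}<N^n]<\Pr[S^\sigma<K].$$

*Proof sketch.* We label the critical binary branching process so that the type of a node predicts the order of magnitude of its subtree. For a blind scheduler the pool size is a random walk. An informed scheduler runs the small subtrees first. ∎

Taking $\sigma'=\beta$ shows that the leading factor $n$ in Theorem 4.1 is optimal as well.

### 5.2 Tail Bounds for Longest-Queue-First

The *longest-queue-first* scheduler $\lambda$ runs a task whose type is most frequent in the pool. Ties are broken by any fixed online rule.

**Theorem 5.3.** For every task system with $n$ types, every online scheduler $\sigma$ and every integer $K\ge1$,
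$$\Pr[S^\sigma<K]\le\Pr\big[S^\lambda\le\tfrac12n(n+1)(n+2)K\big].$$

*Proof sketch.* Fix a ladder and let $J=(n+2)K$. The number of $Y_n$-tasks is unlikely to exceed $J$. Hence $\lambda$ runs only types in $U_{n-1}$ while some queue is longer than $J$. The number of $Y_{n-1}$-tasks is then unlikely to exceed $2J$, and so on. In this way $\lambda$ follows the ladder without knowing it. ∎

For subcritical systems we can determine the exact loss in the *decay rate*
$$\gamma(\sigma)=\liminf_{k\to\infty}-\tfrac1k\ln\Pr[S^\sigma\ge k].$$

**Theorem 5.4.**

(a) In every subcritical system with $n$ types, $\gamma(\lambda)\ge\gamma(\sigma)/n$ for all online schedulers $\sigma$.

(b) Let $\sigma'$ be any online scheduler for trees over $n$ types, and let $\epsilon>0$. There are a subcritical system over these types and an online scheduler $\sigma$ with $0<\gamma(\sigma)<\infty$ and $\gamma(\sigma')\le(1/n+\epsilon)\gamma(\sigma)$.

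*Proof sketch.* For (a), we split the growth of the longest queue into $n$ phases, each controlled by a supermartingale. This shows that the longest queue has decay rate at least $\gamma(\sigma)$. For (b), let every executed task have two children. Some type then receives at most a $1/n$ share of the steps, and we choose the system in which that type is the one to prefer. ∎

By (b), no scheduler that is independent of the probabilities satisfies Theorem 5.3 with a factor smaller than $n$.

## 6 Expectations

**Corollary 6.1.** For every task system with $n$ types and every online scheduler $\sigma$,
$$\mathbb E S^{op}\le n\log\big(2(n+1)(\mathbb ES^\sigma+1)\big),\qquad \mathbb ES^\lambda\le\tfrac12n(n+1)(n+2)(\mathbb ES^\sigma+1).$$

*Proof.* Let $F$ be nondecreasing and unbounded. If $\Pr[S^\sigma<K]\le\Pr[S\le F(K)]$ for all $K$, then $S$ is stochastically dominated by $F(S^\sigma+1)$. Apply this to Theorems 4.1 and 5.3, and use Jensen's inequality for the logarithm. ∎

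## 7 Conclusions

For a fixed number $n$ of types, knowing the probabilities saves at most a constant factor of space. Seeing the types can reduce the space to about its $n$-th root, and no further. Seeing the future always reduces it to a logarithm.

Two gaps remain. The best factor in Theorem 5.3 lies between $n$ and $O(n^3)$, and we have identified it only for decay rates. For fixed $n$, Theorems 5.1 and 5.2 differ by a factor of order $(\log K)^n$.

## A Proofs of Section 3

In a subcritical system, let $M_U$ be the principal submatrix of $M$ on $U$, and let $G_U=(I-M_U)^{-1}=\sum_jM_U^j$. The entry $(G_U)_{XY}$ is the expected number of $Y$-nodes in a $U$-component with root type $X$. Vectors on $U$ are extended by zero, and vectors on $\Gamma$ are restricted to $U$ before $G_U$ is applied. By (1), the second condition of Definition 3.1 is equivalent to $d^i=G_{U_i}Q(d^i)$.

### A.1 Counting Marks

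Put $c_n=2^{n+1}-2$, so that $c_0=0$ and $c_n=2+2c_{n-1}$.

**Lemma A.1.** Give each rule over $n$ types a weight $a+bs$, where $a,b\ge0$ depend on the rule. Let $\psi_X(s)$ be the total weight of the trees with root type $X$. If $\psi_X(2)<\infty$ for all $X$, then $\psi_X'(1)\le c_n\psi_X(1)$ for all $X$.

*Proof.* We use induction on $n$, the case $n=0$ being vacuous. Fix $X$ with $\psi_X\not\equiv0$. Cut each $X$-tree at the topmost proper descendants of type $X$. This gives
$$\psi_X=\sum_{j\ge0}g_j\psi_X^j=g_0+\ell\,\psi_X,\qquad \ell=\sum_{j\ge1}g_j\psi_X^{j-1},$$
where $g_j(s)$ is the total weight of the top parts with $j$ cuts. All these power series have nonnegative coefficients.

A tree of positive weight has a lowest $X$-node, so $g_0(s)>0$ for $s>0$. Hence $\ell(2)<1$, and convexity gives
$$\ell'(1)\le\ell(2)-\ell(1)\le1-\ell(1).$$
A tree counted by $g_0$ consists of one rule and at most two subtrees over $\Gamma\setminus\{X\}$. By induction, $g_0'(1)\le(1+2c_{n-1})g_0(1)$. So the logarithmic derivative of $\psi_X=g_0/(1-\ell)$ at 1 is at most $2+2c_{n-1}$. ∎

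**Lemma A.2.** In a task system with $n$ types, mark each node of type $X$ independently with probability $m_X$, and let $B$ be the number of marks. If $\mathbb E_X2^B<\infty$ for all $X$, then $\mathbb E_XB\le c_n\Pr_X[B\ge1]$.

*Proof.* In a tree with a mark, keep only the marked nodes and their ancestors. The kept trees are generated by the following weighted rules. Choose a rule $X\to\alpha$, the children to be kept, and whether the node is marked. The combination "unmarked, no child kept" is excluded. The weight is the product of

- $p(X\to\alpha)$,
- $\Pr_Y[B=0]$ for each dropped child $Y$, and
- $m_Xs$ if the node is marked, or $1-m_X$ if it is not.

Add the weights of choices that yield the same rule. Then $\psi_X(s)=\mathbb E_X[s^B1_{B\ge1}]$, and Lemma A.1 applies. ∎

### A.2 Proof of Theorem 3.2

By conditioning on the seed, we may assume that $\sigma$ is deterministic.

*Step 1: positive weights.* Replace every rule probability $p$, including the zero ones, by $(1-\delta)p+\eta$, where $0<\delta<1$ and $0<\eta\le\delta/(1+n+n^2)$. Let $W$ denote the resulting weight of a set of $X_0$-trees. It suffices to show
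$$W[S^\sigma<K]\le W[\mathcal A].$$
Indeed, we can then let $\eta\downarrow0$ by dominated convergence and $\delta\downarrow0$ by monotone convergence.

From now on, $p$ and $f$ refer to the new weights. They are positive and sum to at most 1 for each type. The total weight $\mu_X$ of the $X$-trees is therefore at most 1, and $\mu=f(\mu)$.

*Step 2: the optimal scheduler.* Let $V_0(0)=1$ and $V_0(z)=0$ for $z\neq0$. For all $j$, let $V_j(0)=1$ and $V_j(z)=0$ if $|z|\ge K$. For $0<|z|<K$, let
$$V_{j+1}(z)=\max_{X:\,z_X>0}\ \sum_\alpha p(X\to\alpha)V_j(z-X+\alpha). \tag{4}$$
By induction, $V_j(z)$ is the largest weight with which an online scheduler empties the pool $z$ within $j$ steps without reaching size $K$. The $V_j$ increase to a limit $V\le1$, which satisfies (4) with $V$ on both sides. Put $x_X=V(X)$. Then $W[S^\sigma<K]\le x_{X_0}$.

We claim that
$$V(a+b)\le V(a)V(b). \tag{5}$$
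We show $V_j(a+b)\le V(a)V(b)$ by induction on $j$. The cases $j=0$, $a+b=0$ and $|a+b|\ge K$ are immediate. Otherwise, assume by symmetry that the maximizing type $X$ occurs in $a$. Then
$$V_{j+1}(a+b)\le\sum_\alpha p(X\to\alpha)V(a-X+\alpha)V(b)\le V(a)V(b).$$

It follows that $V(z)\le x^z$ and $x\le f(x)$. Moreover, $0<x_X<\mu_X$ for all $X$. The reason is that the one-node tree always succeeds, a complete binary tree with $K$ levels never does, and both have positive weight.

*Step 3: reweighting.* Define
$$\bar p(X\to\alpha)=\frac{p(X\to\alpha)\,x^\alpha}{f_X(x)},\qquad m_X=1-\frac{x_X}{f_X(x)}\in[0,1).$$
For the rest of this proof, $\bar f$, $M$, $Q$, $G_U$, $\Pr$ and $\mathbb E$ refer to $\bar p$.

Put $u_X=\mu_X/x_X-1>0$. Then $\bar f_X(\mathbf 1+u)=\mu_X/f_X(x)=(1-m_X)(1+u_X)$, so (1) gives
$$u\ge m+Mu+Q(u). \tag{6}$$
Since $Q(u)$ is positive, $Mu<u$ in every component. Hence $M$ has spectral radius less than 1, and $\bar p$ defines a subcritical task system.

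Multiplying over the nodes shows that the weight of an $X$-tree $t$ is
$$x_X\Pr\nolimits_X[t]\prod_v(1-m_{L(v)})^{-1}.$$
Mark nodes with the probabilities $m_X$, and let $B$ count the marks. As $1+m_X\le(1-m_X)^{-1}$, we obtain
$$\mathbb E_X2^B\le\mu_X/x_X<\infty,\qquad W[\mathcal A]\ge x_{X_0}\,\mathbb E[2^B1_{\mathcal A}]. \tag{7}$$

*Step 4: a ladder.* Let $U\subseteq\Gamma$ be nonempty. All rules have positive probability, so $G_UQ(y)$ is positive for every $y$ in the probability simplex on $U$. Normalize this map and apply Brouwer's theorem. This gives a positive $y$ with $G_UQ(y)=cy$ for some $c>0$. Then $d=y/c$ satisfies $d=G_UQ(d)$.

Put $\theta=1+\max_Xd_X$ and $R=G_Um$. Thus $R_Y$ is the expected number of marks in a $U$-component with root type $Y$. We show
$$d\le(\theta^K-1)R\qquad\text{and}\qquad\theta^K\ge5. \tag{8}$$

Start with one task of type $Y\in U$. In pool $z$, run a type $X$ that attains the maximum in (4) for $V$. Draw its rule from $\bar p$, and discard the children with types outside $U$. Stop at the first time $\tau$ with $|z_\tau|\in\{0,K\}$. This time is at most the size of the component, so it has finite expectation.

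Let $g(z)=V(z)/x^z\in[0,1]$. The choice of $X$ gives
$$\sum_\alpha\bar p(X\to\alpha)\,g(z-X+\alpha)=(1-m_X)g(z)\ge g(z)-m_X .$$
By (5), discarding tasks does not decrease $g$. Also $g(Y)=g(0)=1$, and $g(z)=0$ when $|z|=K$. Summing over the steps yields $\Pr[|z_\tau|=K]\le R_Y$.

On the other hand, $(\mathbf 1+d)^{z_j}$ is a bounded martingale up to time $\tau$. So
$$d_Y=\mathbb E[(\mathbf 1+d)^{z_\tau}-1]\le(\theta^K-1)\Pr[|z_\tau|=K].$$
This proves the first part of (8).

For the second part, let $\kappa=\min_{X\in U}u_X/d_X$. Restrict (6) to $U$, drop the contributions of types outside $U$, and apply $G_U$. This gives, on $U$,
$$u\ge R+G_UQ(\kappa d)\ge\Big(\frac1{\theta^K-1}+\kappa^2\Big)d.$$
Hence $1/(\theta^K-1)\le\kappa-\kappa^2\le1/4$, as required.

Now start with $U_n=\Gamma$. Let $d^i$ be the vector constructed for $U_i$, let $Y_i$ be a type at which it is largest, and put $U_{i-1}=U_i\setminus\{Y_i\}$. This is a ladder with all $\theta_i^K\ge5$. The $U_i$-components of a tree are disjoint, so (8) gives $D_i/(\theta_i^K-1)\le\mathbb EB$.

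*Step 5: conclusion.* By (3) and Lemma A.2,
$$\Pr[t\notin\mathcal A]\le n5^{-n}\,\mathbb EB\le n5^{-n}c_n\Pr[B\ge1]\le\tfrac12\Pr[B\ge1].$$
The last step uses $4n(2^n-1)\le5^n$. This is checked directly for $n\le2$, and follows from $4n\le(5/2)^n$ for $n\ge3$. Therefore
$$\mathbb E[2^B1_{\mathcal A}]\ge\mathbb E[(1+1_{B\ge1})1_{\mathcal A}]\ge1+\Pr[B\ge1]-2\Pr[t\notin\mathcal A]\ge1 .$$
With (7) we get $W[\mathcal A]\ge x_{X_0}\ge W[S^\sigma<K]$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.2

We show by induction on $t_v$ that if $s_A(t_v)>k$, then $t_v$ holds at least $2^k$ pool tasks at some rest moment. For $k=0$, take the moment at which a node of $t_v$ with type in $A$ is run.

Let $k\ge1$. By Proposition 2.2(a), either one child of $v$ has $s_A>k$, and induction applies, or two children have $s_A>k-1$. In the second case, each of their subtrees holds at least $2^{k-1}$ tasks at some rest moment. Let $j\le j'$ be the first such moments, belonging to subtrees $t'$ and $t''$ respectively.

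At every rest moment in $[j,j')$, the subtree $t''$ holds fewer than $2^{k-1}$ tasks. It holds at least one, since it has been started and is not finished. At time $j$ all pool tasks of $t'$ have types in $A$, so they can only be run at rest moments, and the walk does not enter $t'$ before time $j'$. Hence $t_v$ holds at least $2^k$ tasks at time $j'$. ∎

### B.2 Proof of Theorem 4.1

The case $K=1$ is trivial. Let $K\ge2$ and $k=\lceil\log((n+1)K)\rceil$. We verify (3) for $\mathcal A=\{S^{op}\le nk\}$. Fix a subcritical system and a ladder with all $\theta_i^K\ge5$.

First we note a subadditivity property. If every subtree of $t$ without $Y$-nodes has $S^{op}\le b$, where $b\ge0$, then
$$S^{op}(t)\le s_{\{Y\}}(t)+b. \tag{9}$$
This is clear if $t$ has no $Y$-node. Otherwise, execute the skeleton optimally. Whenever a step creates tasks outside the skeleton, finish their subtrees optimally, one after the other. Meanwhile at most $s_{\{Y\}}(t)$ other tasks wait: if two outside tasks are created, the second takes the place of the skeleton leaf that was just run.

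Suppose that for every $i$, every $U_i$-component of $t$ has $s_{\{Y_i\}}\le k$. A subtree of $t$ whose types all lie in $U_i$ is a subtree of such a component, so it also has $s_{\{Y_i\}}\le k$. By (9) and induction on $i$, it has $S^{op}\le ik$. The case $i=n$ gives $t\in\mathcal A$.

Now run $\beta_{\{Y_i\}}$ on a random $U_i$-component with root type $X$. The process $(\mathbf 1+d^i)^{z_j}-1$ is a nonnegative martingale with initial value $d^i_X$. If the component has $s_{\{Y_i\}}>k$, then by Lemma 4.2 this martingale reaches at least $\theta_i^{2^k}-1$. By the maximal inequality, the probability of this is at most
$$\frac{d^i_X}{\theta_i^{(n+1)K}-1}\le\frac{d^i_X}{\theta_i^{nK}(\theta_i^K-1)}\le5^{-n}\frac{d^i_X}{\theta_i^K-1}.$$
Whether a node is a $U_i$-root depends only on its type and that of its parent. So we may sum over all $U_i$-roots and all $i$, which gives (3). ∎

### B.3 Proof of Corollary 4.3

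Let $\mu$ be the least fixed point. Both iterations commute with rescaling each variable by the corresponding component of $\mu$, so we may assume $\mu=\mathbf 1$. Then the coefficients of $f$ are rule probabilities, and the generated trees are finite with probability 1.

Take any $X$ as the initial type and delete the types that it cannot reach. This changes neither iteration on the remaining types, and it does not increase $n$. The number $f^h(0)_X$ is the probability that the tree has at most $h$ levels. On such a tree, the scheduler that always runs the leftmost task stores at most $h$ tasks. Apply Theorem 4.1 with $K=h+1$, and then Proposition 2.2(b). ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

By Lemma 4.2, $S^{op}(t)>k$ implies $S^\beta(t)\ge2^k$. For the converse, we show by induction on $t_v$ that $S^{op}(t_v)>k$ if $t_v$ ever holds at least $2^k$ pool tasks. This is trivial for $k=0$, so let $k\ge1$.

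If all these tasks lie under one child, apply induction to that child. Otherwise the two children hold $a$ and $b$ tasks, with $1\le a\le b$ and $a+b\ge2^k$. In particular, $b\ge2^{k-1}$.

If $a<2^{k-1}$, then $b>2^{k-1}$, so an earlier step raised the second count from $2^{k-1}$ to $2^{k-1}+1$. The first subtree was nonempty at that step. By the definition of $\beta$, it then held at least $2^{k-1}$ tasks.

In every case both children reach $2^{k-1}$ tasks. Both therefore have $S^{op}\ge k$, and $S^{op}(t_v)>k$.

Thus $S^\beta<2^k$ if and only if $S^{op}\le k$. The other claims follow from Proposition 2.2(b) and Theorem 4.1. ∎

### C.2 Proof of Theorem 5.2

Let the types be $1,\dots,n$, with initial type $n$. Put $y_i=1-N^{-i}$ for $0\le i<n$, put $y_n=1$, and let $\pi_i=y_i-y_{i-1}$. For all $j,l$ with $\max(j,l)=i$, let
$$p(i\to jl)=\frac{\pi_j\pi_l}{2\pi_i}.$$
For fixed $i$, these numbers sum to $(y_i+y_{i-1})/2$. The rule $i\to\emptyset$ gets the remaining probability.

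Suppose that the root type is drawn from $\pi$, conditioned to be at most $i$. Then the root has two children with probability $y_i/2$, and otherwise none. The types of the children are independent and have the same conditional law. So the unlabelled tree is a one-type branching process with splitting probability $y_i/2$. Taking $i=n$ shows that trees are finite with probability 1 for every root type.

*Blind schedulers.* With such a random root, the pool size under $\sigma'$ is a random walk that starts at 1 and moves up with probability $y_i/2$. For $i=n$, it reaches $N^n$ with probability $N^{-n}$. For $i=n-1$, the probability is at most
$$\Big(\frac{1-\pi_n}{1+\pi_n}\Big)^{N^n-1}\le e^{-2\pi_n(N^n-1)}\le e^{-N},$$
because $\pi_n=N^{1-n}$. Hence, for root type $n$ and large $N$,
$$\Pr[S^{\sigma'}\ge N^n]\ge\frac{N^{-n}-e^{-N}}{\pi_n}\ge\frac1{2N}.$$

*An informed scheduler.* Let $\sigma$ run the smallest type present. Put $H=1+\lceil(n+2)N\ln N\rceil$ and $K=nH$.

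The number of tasks of type $n$ is a fair lazy random walk from 1. It reaches $H$ with probability $1/H$.

Let $i<n$. Smaller types never create type $i$. A larger type is run only when no task of type $i$ is present, and it creates at most one such task. So the number of tasks of type $i$ makes successive excursions from 1. Its ratio of up-probability to down-probability is
$$\frac{p(i\to ii)}{p(i\to\emptyset)}=\frac{1-1/N}{1+1/N}\le e^{-2/N}.$$
Each excursion therefore reaches $H$ with probability at most $N^{-2n-4}$.

A fair random walk from 1 avoids 0 for $T$ steps with probability $O(T^{-1/2})$. So our tree has more than $T=N^{2n+2}$ nodes with probability $O(T^{-1/2})/\pi_n=O(N^{-2})$. At most $T$ excursions start in the first $T$ steps. Altogether,
$$\Pr[S^\sigma\ge K]\le1/H+O(N^{-2}),$$
which is less than $1/(2N)$ for large $N$. ∎

### C.3 Proof of Theorem 5.3

Again we may assume $K\ge2$. Let $J=(n+2)K$ and $\mathcal A=\{S^\lambda\le n(n+1)J/2\}$. Fix a subcritical system and a ladder with all $\theta_i^K\ge5$.

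Give type $Y_i$ the limit $(n-i+1)J$. These limits sum to $n(n+1)J/2$, so on a tree outside $\mathcal A$ some type exceeds its limit. Let $\tau$ be the first time at which this happens or the pool is empty.

Fix $i$, and write $U,d,\theta,D$ for $U_i,d^i,\theta_i,D_i$. Define the *excess* $a_j\in\mathbb N^\Gamma$ by
$$(a_j)_X=\max\{(z_j)_X-(n-i)J,\,0\}\quad\text{for }X\in U,$$
and by zero outside $U$. Let
$$\Psi(a)=(\mathbf 1+d)^a-1-d\cdot a .$$
This function is nondecreasing in each coordinate and vanishes for $|a|\le1$. Also $\Psi(YZ)=d_Yd_Z$.

Suppose that a rule $X\to\alpha$ is applied at a time $j<\tau$. We claim that the expected increase of $\Psi(a_j)$ is at most $Q_X(d)$.

- If $a_j=0$, then $a_{j+1}\le\alpha$, and $\Psi(\alpha)$ has expectation $Q_X(d)$.
- If $a_j\ne0$, the longest queue has more than $(n-i)J$ tasks. Types outside $U$ have at most $(n-i)J$, so $X\in U$ and $(a_j)_X\ge1$. Hence $a_{j+1}\le a_j-X+\alpha$. In passing from $a_j$ to $a_j-X+\alpha$, the exponential term of $\Psi$ keeps its expectation. The linear term contributes $(d-Md)_X=Q_X(d)$.

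Since $\Psi(a_0)=0$, summation and Fatou's lemma give
$$\mathbb E\Psi(a_\tau)\le\mathbb E\sum_vQ_{L(v)}(d),$$
where $v$ ranges over all nodes. The nodes with type in $U$ contribute $D$, because $G_UQ(d)=d$.

For a node $v$ with type outside $U$, the number $Q_{L(v)}(d)$ is the expected product of the $d$-values of its two children, taken as zero if it has fewer. If this product is nonzero, the left child is a $U$-root and the other factor is at most $\theta-1$. So these nodes contribute at most $(\theta-1)D$. We conclude that $\mathbb E\Psi(a_\tau)\le\theta D$.

Put $\Theta=\theta^K\ge5$, and note that $K(\theta-1)\le\Theta-1$. If $Y_i$ exceeds its limit at time $\tau$, then
$$\Psi(a_\tau)\ge\theta^J-1-J(\theta-1)\ge(\Theta-1)\Big(\sum_{l=0}^{n+1}\Theta^l-(n+2)\Big)\ge(\Theta-1)\Theta^{n+1}.$$
By Markov's inequality and $\theta\le\Theta$, this has probability at most $5^{-n}D/(\Theta-1)$. Summing over $i$ gives (3). ∎

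### C.4 Proof of Theorem 5.4

**Part (a).** We may assume $\gamma(\sigma)>0$. Fix $\theta$ with $0<\ln\theta<\gamma(\sigma)$. It suffices to prove $\gamma(\lambda)\ge(\ln\theta)/n$.

*Supermartingales.* We claim that each nonempty $U\subseteq\Gamma$ admits a vector $u\ge0$, supported in $U$, with $\max_Xu_X=\theta-1$ and $f(\mathbf 1+u)\le\mathbf 1+u$ on $U$.

For $\eta>0$, rescale $G_U(Q(u)+\eta\mathbf 1)$ to have maximum $\theta-1$, and apply Brouwer's theorem on $[0,\theta-1]^U$. We obtain $c>0$ and a vector $u$ with maximum $\theta-1$ such that
$$c\,(I-M_U)u=Q(u)+\eta\mathbf 1\quad\text{on }U.$$
If $c\le1$ for some $\eta$, the claim follows from (1).

Otherwise, take a limit point of $u$ as $\eta\to0$. Then $w=\mathbf 1+u$ satisfies $f(w)\ge w$ on $U$, and trivially also outside $U$. So $w^{z_j}$ is a submartingale under $\sigma$. Choose $Y$ with $w_Y=\theta$. For some $j$, the pool at time $j$ contains a $Y$-task with probability $q>0$. For $k>j+1$, optional stopping from time $j$ until the pool has size 0 or $k$ gives
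$$\Pr[S^\sigma\ge k]\ge q\,\frac{\theta-1}{\theta^k-1}.$$
This contradicts $\ln\theta<\gamma(\sigma)$, and the claim is proved.

Applying the claim repeatedly gives an enumeration $Y_1,\dots,Y_n$ and vectors $w^i\in[1,\theta]^\Gamma$ with $w^i_{Y_i}=\theta$ and $f(w^i)\le w^i$ on $U_i=\{Y_1,\dots,Y_i\}$.

Now run $\lambda$. For times $s\le s'$, let $Z_i(s,s')=(w^i)^{z_{s'}-z_s}$ if a type in $U_i$ is run at each of the times $s,\dots,s'-1$. Otherwise let $Z_i(s,s')=0$. By (2), for fixed times $s_n\le s_n'\le\dots\le s_1\le s_1'$,
$$\mathbb E\prod_iZ_i(s_i,s_i')\le1. \tag{10}$$

*Phases.* Let $H_j=\max_X(z_j)_X$. If $S^\lambda\ge k$, there is a time $\tau$ with $H_\tau\ge k/n$. Put $\tau_n=0$. For $i=n,\dots,1$, let $\tau_{i-1}$ be the least time in $[\tau_i,\tau]$ such that $Y_i$ is not run during $[\tau_{i-1},\tau)$. Only types in $U_i$ are run during $[\tau_i,\tau)$, and $\tau_0=\tau$.

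We find times $\tau_i\le s_i\le s_i'\le\tau_{i-1}$ with
$$Z_i(s_i,s_i')\ge\theta^{H_{\tau_{i-1}}-H_{\tau_i}-3}. \tag{11}$$
If the exponent is at most 0, take $s_i=s_i'=\tau_i$. Otherwise let $s_i'=\tau_{i-1}-1$. Type $Y_i$ is run at that time, so it has $H_{s_i'}\ge H_{\tau_{i-1}}-2$ tasks. Let $s_i$ be the last time in $[\tau_i,s_i')$ with $H_{s_i}\le H_{\tau_i}$.

A type run strictly between $s_i$ and $s_i'$ retains at least $H_{\tau_i}$ tasks, which is at least its count at time $s_i$. So no count is smaller at time $s_i'$ than at time $s_i$, except that the type run at time $s_i$ may have lost one task. The count of $Y_i$ has grown by at least $H_{s_i'}-H_{\tau_i}$. This proves (11). The product of the bounds (11) is at least $\theta^{k/n-3n-1}$.

*Union bound.* Let $T$ be the tree size. For small $\eta>0$, the vector $y=\mathbf 1+\eta G_\Gamma\mathbf 1$ satisfies $f(y)=y-\eta\mathbf 1+O(\eta^2)$. Hence $bf(y)\le y$ for some $b>1$, which gives $\mathbb Eb^T\le y_{X_0}$. So there is an integer $C$ with $\Pr[T>Ck]=O(\theta^{-k})$.

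By (10), Markov's inequality and a union bound over the $2n$ times,
$$\Pr[S^\lambda\ge k]\le O(\theta^{-k})+(Ck+1)^{2n}\,\theta^{3n+1-k/n}.$$
Thus $\gamma(\lambda)\ge(\ln\theta)/n$.

**Part (b).** Number the types $1,\dots,n$ cyclically, with initial type 1, and let $0<\delta<\delta_0=1/(2n+2)$. In the system $\Delta_i$, a task of type $j$ either has two children, of types $j$ and $j+1$, or has none. It has children with probability $\delta$ if $j=i$, and with probability $1/2$ otherwise. The matrix $M$ is irreducible, one row sums to $2\delta<1$, and all others sum to 1. So $\Delta_i$ is subcritical.

Run $\sigma'$ for $k$ steps, and give two children to every task that it runs. The pool then has $k+1$ tasks, and some type has been run at most $k/n$ times. So there is a type $i$ that, for infinitely many $k$, has this property with probability at least $1/n$ over the seed. For these $k$, in $\Delta_i$,
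$$\Pr[S^{\sigma'}\ge k]\ge\tfrac1n\,2^{-k}\delta^{k/n}.$$
Therefore $\gamma(\sigma')\le\ln2+\frac1n\ln(1/\delta)$.

Rotate the names so that $i=n$, and let $\sigma$ run the largest type present. Let $F$ count the applications of the rule $n\to n\,1$. Each type other than 1 then has at most one task at any time, and type 1 has at most $1+F$. So $S^\sigma\le n+F$.

The numbers $y_j=1+1/j$ satisfy
$$y_j=\tfrac12y_jy_{j+1}+\tfrac12\quad(j<n),\qquad y_n=\delta_0y_ny_1+1 .$$
Hence they bound the total tree weights when the rule $n\to n\,1$ is given weight $\delta_0$ in place of $\delta$. This means that $\mathbb E(\delta_0/\delta)^F\le2$, and so $\gamma(\sigma)\ge\ln(\delta_0/\delta)>0$. Also $\gamma(\sigma)\le\ln(1/\delta)$, since every step enlarges the pool with probability at least $\delta$.

As $\delta\to0$, the resulting upper bound on $\gamma(\sigma')/\gamma(\sigma)$ tends to $1/n$. ∎
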